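# A Short Proof of the Chandrasekaran–Tamir Theorem on Locating p-Centers on a Tree

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper gives a short, self-contained proof of the theorem of Chandrasekaran and Tamir [2] that the weighted p-center problem on a tree, with finite sets of demand points and of sites, can be solved in polynomial time.

Let $T=T(N,A)$ be a tree with $n$ nodes and with arcs of positive length. A point of $T$ may lie anywhere on an arc, and is specified by that arc and its distance from one end. We write $[x,y]$ for the path between two points, $d(x,y)$ for its length, and $d(x,Y)=\min_{y\in Y}d(x,y)$.

The data are a set $D\subseteq T$ of $m\ge1$ demand points, a weight $w_q>0$ for each $q\in D$, a set $S\subseteq T$ of $k\ge1$ sites, and an integer $p\ge1$. The task is to find a set $Y$ of centers attaining

$$r^*=\min_{\substack{Y\subseteq S\\ 1\le |Y|\le p}}\ \max_{q\in D}\ w_q\,d(q,Y).$$

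The main theorem of [2] solves this problem in time $O(mn+m(k+m)\log(mk))$, whatever the value of $p$. We prove it with the bound $O(mn+mk\log(mk))$. We also recover the bounds given there for three special models, and the duality theorem for mutually obnoxious facilities together with its algorithm. Arithmetic operations and comparisons are counted at unit cost.

The proof in [2] forms the intersection graph of certain subtrees and covers it by cliques. It relies on the chordality of that graph, a clique cover algorithm for chordal graphs, the Helly property of subtrees, and a further argument that a nonempty intersection contains a site.

There are two other established approaches. Kariv and Hakimi [8] treat demand at the nodes by working from the leaves to a root. In the streamlined description of Wang and Zhang [12, Section 2.1], two labels are kept at each node and updated according to three cases. The second approach, developed by Tamir [10], Kolen [9], and Hoffman, Kolen and Sakarovitch [7], uses the covering matrix; see also Farber [4]. One shows that this matrix is totally balanced, that such a matrix can be reordered to avoid the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$, and that a greedy rule is then optimal. Recently Dúcz and Gujgiczer [3] gave a short direct proof of the underlying equality of covering and packing numbers, for unit lengths, radius one and $D=S=N$.

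Our proof is closest to the matrix approach, and its greedy step is the unit-cost case of the one in [4, 7, 9]. The simplification lies in the two structural steps that precede it. Both are replaced by one observation: if three consecutive paths keep a certain distance from the root, then so does the path joining their ends. This needs no induction, case analysis, auxiliary graph or reordering theorem, and it applies unchanged when every point of $T$ is a site.

The ingredients have precedents. The function $H$ below is the Gromov product [6]. The key $g$ by which we order the demand points is used to rank nodes in [12, Section 4.1]. Biedl [1], following Farber, reads strong elimination orders from suitable rooted tree representations. What we offer is the proof, and we claim no new record in running time. Much faster and more elaborate algorithms are known for the three special models [5, 12].

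Section 2 contains the only lemma. Section 3 solves the general model, and Section 4 treats the special models. Section 5 counts operations, which completes the proof of the main theorem. Section 6 derives the duality theorem. No result from the literature is used in the proofs.

## 2. Paths and Depths in a Rooted Tree

Choose any node $o$ as the root, and call $h(x)=d(o,x)$ the *depth* of the point $x$. Let $H(x,y)$ be the least depth of a point of $[x,y]$. This path climbs from $x$ to depth $H(x,y)$ and then descends to $y$, so

$$d(x,y)=h(x)+h(y)-2H(x,y).$$

Fix $r\ge0$. A point $s$ *serves* the demand point $q$ if $w_q\,d(q,s)\le r$. Put

$$g(q)=h(q)-r/w_q .$$

The distance formula then gives

$$s\text{ serves }q\iff g(q)+h(s)\le 2H(q,s). \tag{2.1}$$

In words, $s$ serves $q$ exactly when the whole path $[q,s]$ lies at depth at least $\tfrac12\,(g(q)+h(s))$.

**Lemma 2.1.** *Let $q,q'\in D$ and $s,t\in T$ satisfy $g(q')\le g(q)$ and $h(s)\le h(t)$. If $t$ serves both $q$ and $q'$, and $s$ serves $q$, then $s$ serves $q'$.*

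**Proof.** Each of the sums $g(q')+h(t)$, $g(q)+h(t)$ and $g(q)+h(s)$ is at least $g(q')+h(s)$. By (2.1), the paths $[q',t]$, $[t,q]$ and $[q,s]$ therefore lie at depth at least $\tfrac12\,(g(q')+h(s))$. Their union contains $[q',s]$, so $s$ serves $q'$ by (2.1). ∎

## 3. The General Model

Given $r\ge0$, a *cover* is a set of sites that together serve all of $D$. A *packing* is a set of demand points no two of which are served by a common site. A cover needs a separate site for each point of a packing, so no cover is smaller than any packing. Let $c(r)$ be the least size of a cover, with $c(r)=\infty$ if there is none.

The function $c$ is nonincreasing, and $r^*$ is the least $r$ with $c(r)\le p$. By its definition, $r^*$ belongs to

$$R=\{w_q\,d(q,s): q\in D,\ s\in S\}.$$

We may therefore use the same outer search as [2].

**General Scheme**

Sort $R$, and find its least element $r$ with $c(r)\le p$ by binary search. Return a minimum cover for that value.

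Minimum covers are found as follows, with ties broken arbitrarily.

**Algorithm**

Start with $Q=D$ and $U=Y=\emptyset$. While $Q\neq\emptyset$, perform the following round.

1. Choose $q\in Q$ with $g(q)$ largest.
2. Among the sites serving $q$, choose a site $s$ of least depth. If no site serves $q$, stop and report $c(r)=\infty$.
3. Add $q$ to $U$ and $s$ to $Y$. Delete from $Q$ every point served by $s$.

Each completed round deletes its own $q$, so there are at most $m$ rounds. A stop in step 2 is clearly correct.

**Theorem 3.1.** *If the Algorithm does not stop in step 2, then $Y$ is a minimum cover, $U$ is a maximum packing, and $|Y|=|U|$.*

**Proof.** A point leaves $Q$ only when a site of $Y$ serves it, so $Y$ is a cover. Consider a round that chooses $q$ and $s$, and suppose that a site $t$ serves both $q$ and some $q'\in Q$. Steps 1 and 2 give $g(q')\le g(q)$ and $h(s)\le h(t)$. By Lemma 2.1, $q'$ is deleted in this round, and so it is not chosen later. Hence $U$ is a packing. Since $|Y|\le|U|$ and no cover is smaller than any packing, the sizes are equal and both sets are optimal. ∎

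Thus the General Scheme solves the general model.

## 4. Special Cases

Three further models are solved in [2]. In their names the first letter describes the sites and the second the demand points, with N standing for the nodes and A for all points of $T$.

**I. Weighted N|N|P.** This is the general model with $D=S=N$.

**II. Weighted A|N|P.** Here $S=T$ and $D=N$. We allow any finite $D$, since this is needed in Section 6.

Every point $t$ serving $q$ has $h(t)\ge h(q)-d(q,t)\ge g(q)$. The point of $[o,q]$ at depth $\max\{0,g(q)\}$ serves $q$, so it is a valid choice in step 2. The Algorithm is therefore well defined and never stops in that step. Theorem 3.1 holds with the same proof.

It remains to supply a finite set $R$ containing $r^*$. Two demand points $q,q'$ are served by a common point of $T$ if and only if $d(q,q')\le r/w_q+r/w_{q'}$, that is,

$$r\ \ge\ \rho(q,q'):=\frac{w_q\,w_{q'}}{w_q+w_{q'}}\;d(q,q'). \tag{4.1}$$

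Take $R=\{\rho(q,q'):q,q'\in D\}$, which contains $0$. Rounding any $r\ge0$ down to the nearest element of $R$ leaves the family of packings unchanged. By Theorem 3.1 it also leaves $c(r)$ unchanged. Since $c(r)=1$ for large $r$, the least $r$ with $c(r)\le p$ exists and lies in $R$. The General Scheme applies with this set.

**III. Unweighted N|A|P.** Here $S=N$, and every point of $T$ is a demand point of weight one. We use the reduction to midpoints from [2].

Let $Y\subseteq N$ be nonempty, and let $x$ maximize $d(x,Y)$ over $T$. If $x$ is not a node, then $T\setminus\{x\}$ has two components. Each contains a point of $Y$ nearest to $x$, since a small move into a component containing none would increase $d(x,Y)$. Hence $x$ is the midpoint of a path between two nodes.

We may thus take $D$ to consist of the nodes and these midpoints, without changing the objective value of any $Y$. This is the general model with $k=n$ and $m\le n(n+1)/2$.

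## 5. Complexity

One traversal of $T$ gives the distances from a given point to all nodes in time $O(n)$. Its distance to any other point then takes constant time, using the ends of that point's arc, or a subtraction if the two points share an arc. For finite $S$, the depths of all demand points and sites, and all distances between $D$ and $S$, are therefore found in time $O(m(n+k))$.

**Theorem 5.1.** *On a tree with $n$ nodes and $m$ positively weighted demand points, optimal centers can be found, for every $p\ge1$, in time*

*(a) $O(mn+mk\log(mk))$ if $S$ is a given set of $k$ points;*

*(b) $O(mn+m^2\log m)$ if $S=T$.*

**Proof.** (a) A round of the Algorithm scans $Q$ and $S$, and takes time $O(m+k)$. No demand point and no site is chosen twice, so at most $\min\{m,k\}$ rounds are completed. One run therefore takes time $O(mk)$. The General Scheme sorts $mk$ numbers and makes $O(1+\log(mk))$ runs.

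(b) Compute the depths of the demand points and their mutual distances in time $O(m(n+m))$. By Lemma 2.1, step 3 deletes every $q'\in Q$ that shares a serving point with $q$. It deletes no others, since $s$ serves $q$. Each deletion can thus be decided in constant time by (4.1), without locating $s$. This yields $U$, and $c(r)=|U|$, in time $O(m^2)$. As $|R|\le m^2$, sorting and searching take time $O(m^2\log m)$. The centers are located only for $r=r^*$, by walking from each $q\in U$ toward the root, in total time $O(mn)$. ∎

Part (a) contains the main theorem of [2]. For weighted N|N|P and weighted A|N|P, parts (a) and (b) give $O(n^2\log n)$, as in [2]. For unweighted N|A|P each midpoint is located in time $O(n)$, and part (a) gives $O(n^3\log n)$, where [2] has $O(n^4\log n)$.

## 6. Duality for Mutually Obnoxious Facilities

The last problem in [2] asks for $p$ points of a finite set whose least mutual distance is as large as possible. The packing produced by the Algorithm solves it. The identity below is Theorem 6.2 of [2]. A duality theorem for nonlinear costs is given by Tansel, Francis, Lowe and Chen [11].

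**Theorem 6.1.** *Let $X$ be a set of $k$ points of $T$, and let $2\le p\le k$. Then*

$$\max_{\substack{U\subseteq X\\|U|=p}}\ \min_{\substack{q,q'\in U\\ q\ne q'}} d(q,q')\;=\;2\min_{\substack{Y\subseteq T\\|Y|=p-1}}\ \max_{q\in X}\ d(q,Y),$$

*and a maximizing set can be found in time $O(kn+k^2\log k)$.*

**Proof.** Denote the left side by $\delta$. Take $D=X$, $S=T$ and unit weights, and let $r^*$ be the optimal value for $p-1$ centers. Adding centers never increases the objective, so the right side is $2r^*$.

By (4.1), the packings are the subsets of $X$ whose mutual distances all exceed $2r$. A packing of size $p$ therefore exists if and only if $2r<\delta$. By Theorem 3.1, $c(r)\le p-1$ if and only if $2r\ge\delta$. Hence $2r^*=\delta$.

To find a maximizing set, compute $r^*$ by Theorem 5.1(b). Here $R=\{d(q,q')/2:q,q'\in X\}$. Since $0\in R$ and $r^*>0$, there is a largest $r\in R$ below $r^*$. One more run of the Algorithm, at this $r$, gives a packing of $c(r)\ge p$ points. Half the distance between any two of them lies in $R$ and exceeds $r$, so it is at least $r^*=\delta/2$. Any $p$ of these points form a maximizing set. ∎
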